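# Causal Symmetry Forces Preferential Attachment

Claude

*Autonomous unpublished manuscript*

## Abstract

An exchangeable network is either dense or empty. Bravo-Hermsdorff, Gunderson and Sadeghi proposed a different symmetry, invariance of the causal structure to node deletion, and found 96 invariant causal DAGs over dyads. We impose this symmetry on the causal *effects* and classify the sparse networks that result. On sparse networks, every deletion-invariant mechanism, however nonlinear, is asymptotically affine, with one nonnegative kernel per type of causal arrow. Under a positivity condition, two numbers computed from these kernels determine the almost sure exponents of the average degree and of the degree distribution. In the subcritical regime, unless some node links to a positive fraction of the others, the network agrees with an affine model on all but a vanishing fraction of its edges. For constant kernels, one explicit equation gives the exponents of all 96 models.

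## 1 Symmetry and Sparsity

A symmetry is most useful when a theorem says what the symmetric models are. For node exchangeability, that theorem is due to Aldous (1981) and Hoover (1979), and it implies that the network is dense or empty. Orbanz and Roy (2015) asked whether another symmetry could describe sparse networks. The best-known answers move exchangeability to a different object, such as a random measure (Caron and Fox, 2017; Veitch and Roy, 2015) or a sequence of edges (Crane and Dempsey, 2018).

Bravo-Hermsdorff, Gunderson and Sadeghi (2025), henceforth BGS, suggested another kind of answer. In a growing network, deleting a node should leave the causal relations between the remaining dyads unchanged. They enumerated the causal DAGs with this property. They also derived, from expected degrees, the exponents of one example, Distributed Affine Preferential Attachment (DAPA).

Symmetry of the DAG alone cannot characterize networks. The largest of these DAGs order all the dyads, so every distribution is Markov to them. We therefore ask that the *size* of each causal effect also be preserved, on average, when nodes are deleted at random.

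This allows a large nonparametric class of rules, including nonlinear and non-monotone ones. Yet their sparse behavior is rigid:

- The effects of different edges add up, and they are nonnegative.
- Two numbers determine whether the network can be sparse (except at one boundary value), how fast it densifies, and the exponent of its power law.
- Degree exponents below 2 occur only for the "bottom-up" causal structures of BGS.

**Outline.** Section 2 defines invariant mechanisms and represents them by kernels. Section 3 classifies the sparse networks they generate. Section 4 solves the constant-kernel models and bounds counterfactual effects. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Our Framework

### 2.1 The Growing Network and its Meta-DAG

Nodes $1,2,\dots$ arrive in order. A ***dyad*** $f=(ij)$, with $i<j$, has ***row*** $j$ and ***shape*** $i/j$. BGS identified seven types of causal arrow from a parent dyad $e$ to a child $f=(ij)$. We write $r=|e\setminus f|$.

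| Arrow | Parent of $(ij)$ | $r$ |
|---|---|---|
| Hub | $(ia)$, $i<a<j$ | 1 |
| Path | $(ai)$, $a<i$ | 1 |
| Old | $(aj)$, $a<i$ | 1 |
| New | $(aj)$, $i<a<j$ | 1 |
| Far | $(ab)$, $a<b<i$ | 2 |
| Mid | $(ab)$, $a<i<b<j$ | 2 |
| Near | $(ab)$, $i<a<b<j$ | 2 |

A ***meta-DAG*** is one of the 96 sets of arrow types that do not contain both Old and New. It is ***bottom-up*** if it is a subset of {Hub, New, Near}. Throughout, $j$ denotes the row of the child $f$.

A ***mechanism*** assigns to each dyad a probability $p_f(x)$ that depends on the graph $x$ only through the parents of $f$. The network is
$$X_f=\mathbf 1\{U_f\le p_f(X)\},$$
with independent uniform variables $U_f$. Dyads are evaluated row by row, in increasing order of $i$ (decreasing if New is present).

We always assume that nodes make a few spontaneous links: for constants $\alpha_\pm>0$,
$$p_{ij}(x)\ge \alpha_-/j,\qquad p_{ij}(\emptyset)\le\alpha_+/j,\qquad p_{ij}(\emptyset)<1. \tag{1}$$

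Let $G_n$ be the network on the first $n$ nodes, and $E_n$ its number of edges. The degree $d_i(n)=d_i^{\rm out}+d_i^{\rm in}(n)$ splits into links to earlier and to later nodes. The network is ***sparse*** if $E_n=o(n^2)$.

### 2.2 Invariance of the Causal Mechanism

The ***direct effect*** of a parent $e$ on $f$ is
$$\Delta_ep_f(x)=p_f(x\cup\{e\})-p_f(x\setminus\{e\}).$$

Choose a uniformly random set $S$ of $k$ nodes from $\{1,\dots,j\}\setminus f$. Delete all nodes outside $S\cup f$, and relabel the rest in order. Let $p_f^S(x)$ be the probability that the mechanism assigns to the relabeled dyad in this smaller network.

**Definition.** A mechanism is ***deletion-invariant*** if there are $\varepsilon_k\to0$ such that, for all $f$, parents $e$, graphs $x$ and $2\le k\le j-2$,
$$\big|\Delta_ep_f(x)-\mathbb E\,\Delta_ep_f^S(x)\big|\le\varepsilon_k\,j^{-r}. \tag{2}$$

The parent survives with probability about $(k/j)^r$, so $j^{-r}$ is the natural scale of the averaged effect. The tolerance $\varepsilon_k$ permits finite-size corrections.

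Examples are plentiful. Call $s$ a ***summary statistic*** if it is the average, over all sets $S$ of a fixed size, of a fixed function of the ordered pattern of parent edges on $S\cup f$. Normalized degrees, common-neighbor counts and subgraph densities are of this kind. Every mechanism that for large $j$ has the form
$$p_{ij}=\Phi(1/j,s_1,\dots,s_q),\qquad \Phi\in C^1, \tag{3}$$
is deletion-invariant (Appendix A). This includes DAPA and its exponential variant in BGS. It also includes rules that inspect a few random nodes and consult an arbitrary table.

### 2.3 Seven Kernels

For an arrow of type $\tau$, with $a,b$ as in the table, put
$$K(e,f)=\begin{cases} j^{-1}\,\theta_\tau(i/j;\,a/j), & r=1,\\ j^{-2}\,\theta_\tau(i/j;\,a/j,\,b/j), & r=2.\end{cases}$$
The ***kernel*** $\theta_\tau$ is a function on the closure of the set of possible arguments. It is zero if $\tau$ is not in the meta-DAG.

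**Theorem 1** (***Invariant mechanisms are affine on sparse networks***). Every deletion-invariant mechanism has unique continuous kernels $\theta_\tau\ge0$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that
$$|\Delta_ep_f(x)-K(e,f)|\le\varepsilon j^{-r}$$
whenever $j\ge1/\delta$ and the graph $x$, restricted to the first $j$ nodes, satisfies:

- it has at most $\delta j^2$ edges;
- the nodes of $e\cup f$ have degree at most $\delta j$;
- no edge joins $e\setminus f$ to $f\setminus e$.

Conversely, every family of continuous nonnegative kernels arises in this way.

For example, a rule $p_{ij}=g(d_i)/j$ can be invariant only if $g$ is affine and nondecreasing.

## 3 Classifying the Sparse Networks

### 3.1 Where Power Laws Come From

Power laws are sensitive to the attachment rule: making it sublinear destroys them (Krapivsky et al., 2000; Dereich and Mörters, 2009). Particular copying and exploration rules are known to produce the required linearity (Kumar et al., 2000; Vázquez, 2003, 2026). Node copying also produces densification (Bhat et al., 2016). Theorem 1 derives linearity from a symmetry instead.

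In an affine model, edges beget edges, as points do in a self-exciting process (Hawkes and Oakes, 1974). The closest rigorous work concerns affine attachment trees with delay or memory (Banerjee et al., 2024; Bhamidi et al., 2026). The first of these uses a branching process of edges, analogous to our Hub arrow. Arbitrary rules on random samples of nodes have been studied for dense graphs on a fixed node set (Garbe et al., 2022).

Our setting has two further difficulties. Several arrow types feed one another, and the affine approximation can fail at hubs.

### 3.2 Two Exponents

From now on the mechanism is deletion-invariant and ***nondegenerate***, meaning that:

- $\theta_{\rm Hub}$ is either identically zero or strictly positive;
- unless the meta-DAG is bottom-up, at least one of $\theta_{\rm Path},\theta_{\rm Old},\theta_{\rm Far},\theta_{\rm Mid}$ is strictly positive.

Give the dyad $(ij)$ the weight $j^{-z}H(i/j)$. In the affine model, the children of an edge with row $b$ and shape $t$ have expected total weight about $b^{-z}T_zH(t)$. Here $T_z=A_z+\Lambda_z$ acts on $C[0,1]$, for $z>0$, by
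$$A_zH(t)=\int_0^1\theta_{\rm Hub}(tw;w)H(tw)\,w^{z-1}dw,$$
$$\begin{aligned}\Lambda_zH(t)={}&\int_0^1\theta_{\rm Path}(w;tw)H(w)\,w^{z-1}dw+\int_t^1\theta_{\rm Old}(y;t)H(y)\,dy\\&+\int_0^t\theta_{\rm New}(y;t)H(y)\,dy+\int_0^1\!\!\int_0^1\theta_*(y;tw,w)H(y)\,w^{z-1}dy\,dw.\end{aligned}$$
The kernel $\theta_*$ is that of Far, Mid or Near according as $y>w$, $tw<y<w$ or $y<tw$.

Write $\operatorname{spr}$ for spectral radius. The ***edge exponent*** is
$$\lambda=\inf\{z>0:\operatorname{spr}(T_z)<1\}.$$
The ***hub exponent*** $\eta$ is the solution of $\mu(\eta)=1$, where
$$\mu(z)=\int_0^1\theta_{\rm Hub}(0;w)\,w^{z-1}dw.$$
If $\theta_{\rm Hub}\equiv0$, set $\eta=0$. We always have $\eta\le\lambda<\infty$. Finally, define:

| Meta-DAG | $\rho$ | $\sigma$ |
|---|---|---|
| bottom-up | $1-1/\max(\eta,1)$ | $0$ |
| any other | $\max(\lambda-1,0)$ | $\rho$ |

### 3.3 The Sparsity Regimes

**Theorem 2** (***Phase diagram of invariant mechanisms***).

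1. If the meta-DAG is bottom-up, the network is almost surely sparse.
2. If it is not bottom-up and $\lambda>2$, the network is almost surely not sparse.
3. If $\lambda<2$, the network is sparse with positive probability. Moreover, there is a constant $\delta_0>0$ such that, almost surely, it is either sparse or satisfies $\liminf E_n/n^2\ge\delta_0$.
4. Almost surely on the event that the network is sparse, its average degree is $n^{\rho+o(1)}$.

Both alternatives in part 3 can occur for one mechanism. A rule that always links when the inspected nodes form a clique will keep a complete graph complete.

### 3.4 And the Power Law

**Theorem 3** (***Degree distributions of invariant mechanisms***). Suppose $\rho<1$. Almost surely on the event that the network is sparse,
$$\#\{i\le n:d_i(n)\ge n^s\}=n^{\frac{\eta-s}{\eta-\sigma}+o(1)}\qquad\text{for }\rho<s<\min(\eta,1).$$
For $s>\max(\rho,\eta)$, this count stays bounded.

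So if $\eta>\rho$, the log-log plot of the degree tail converges to a straight line, corresponding to $p(d)\propto d^{-\gamma}$ with
$$\gamma=1+\frac1{\eta-\sigma}.$$
In particular, a positive Hub kernel and a bounded average degree always give a power law. Relations of this kind were obtained by continuum arguments for accelerating networks by Dorogovtsev and Mendes (2001).

Since $\eta\le\lambda$, we have $\gamma\ge2$ unless the meta-DAG is bottom-up. A bottom-up mechanism with $\eta>1$ has $\gamma=1+1/\eta<2$.

### 3.5 Same Kernels, Same Edges

Below the transition at $\lambda=1$, the kernels determine much more than exponents. Let $X^*$ be the network generated from the *same* variables $U_f$ by the affine rule
$$p^*_f(x)=\min\Big\{1,\;p_f(\emptyset)+\sum_e x_eK(e,f)\Big\}.$$

**Theorem 4** (***Universality of the affine model***). Suppose $\lambda<1$.

1. Almost surely on the event that the network is sparse, $E_n=\Theta(n)$.
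2. The event $\mathcal D=\{\max_i d_i(n)=o(n)\}$ has positive probability.
3. Almost surely on $\mathcal D$, the networks $X$ and $X^*$ differ in $o(n)$ dyads among the first $n$ nodes.
4. If $jp_{ij}(\emptyset)\to\alpha$ uniformly in $i$, then almost surely on $\mathcal D$ the average degree converges to $2\alpha\int_0^1\big((I-T_1)^{-1}\mathbf 1\big)(t)\,dt$.

## 4 Some Applications

### 4.1 Solving the 96 Models

Suppose the statistics in (3) are the numbers of parent edges of each type, divided by $j^r$. Then the kernels are constants, namely the partial derivatives of $\Phi$ at the origin.

**Theorem 5** (***Exponents for constant kernels***). For constant kernels, $\eta=\theta_{\rm Hub}$. For $z>\theta_{\rm Hub}$, define
$$c_0=\frac z{z-\theta_{\rm Hub}},\qquad c_k=c_{k-1}\,\frac{(\theta_{\rm New}-\theta_{\rm Old})(z+k)+\theta_{\rm Near}-\theta_{\rm Mid}}{k\,(z+k-\theta_{\rm Hub})}.$$
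Then $\lambda$ is the largest root $z>\theta_{\rm Hub}$ of
$$\sum_{k\ge0}c_k\left[\frac{\theta_{\rm Path}}{z+k}+\frac{\theta_{\rm Old}}{k+1}+\frac{\theta_{\rm Far}}{z(z+k+1)}+\frac{\theta_{\rm Mid}}{(k+1)(z+k+1)}\right]=1. \tag{4}$$
If there is no such root, $\lambda=\theta_{\rm Hub}$.

**Hub + Path.** Here $\lambda=\theta_{\rm Hub}+\theta_{\rm Path}$. For parameters in $(0,1)$, we get $\gamma=1+1/\theta_{\rm Hub}$ if $\lambda\le1$, and $\gamma=(2-\theta_{\rm Path})/(1-\theta_{\rm Path})$ otherwise. These are the DAPA exponents of BGS. They now hold almost surely on the sparse event, for every invariant mechanism with these kernels.

**Hub + Path + Old.** BGS proposed this extension without analyzing it. Writing $h=\theta_{\rm Hub}$, Kummer's transformation turns (4) into
$$(z-h)\,{}_1F_1(-h;\,z-h;\,\theta_{\rm Old})=\theta_{\rm Path}\,{}_1F_1(1-h;\,z-h+1;\,\theta_{\rm Old}).$$

**Mid alone.** Equation (4) becomes $J_z(2\sqrt{\theta_{\rm Mid}})=0$, where $J_z$ is the Bessel function. Polynomial densification starts at $\theta_{\rm Mid}\approx3.67$, and sparsity is lost at $\theta_{\rm Mid}\approx6.59$.

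### 4.2 Counterfactuals

**Corollary 6** (***The reach of an intervention***). Let $X'$ be obtained by fixing the values of finitely many dyads and keeping the same $U_f$. Almost surely on the event that $X$ and $X'$ both have maximum degree $o(n)$, they differ in at most $n^{\lambda+o(1)}$ dyads among the first $n$ nodes.

## 5 Discussion

**What the symmetry excludes.** A term that depends only on common neighbors of $i$ and $j$ has zero kernels. Adding one changes no exponent, and in the setting of Theorem 4 it changes only $o(n)$ edges. Rules that close triangles with probability of order one, such as node copying, are not deletion-invariant. Neither are rules that divide by the total degree.

**What remains open.** Theorems 2 and 3 identify exponents, not slowly varying factors such as the logarithm that BGS found at $\lambda=1$. We do not decide whether sparsity is possible at $\lambda=2$. We also do not describe the dense alternative, where the nonlinear part of the mechanism matters.

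---

# Appendix

The letters $c,C$ denote positive constants that may change from line to line.

## A Proof of Theorem 1 (Invariant mechanisms are affine)

**Bounded effects.** The parent $e$ survives deletion with probability $\pi=\binom kr/\binom{j-2}r$. If it does not survive, $\Delta_ep_f^S=0$. Applying (2) with one fixed $k$ gives a constant $M$ such that
$$|\Delta_ep_f(x)|\le Mj^{-r}\qquad\text{for all }e,f,x. \tag{5}$$

**The kernels.** Fix $k$, let $x$ satisfy the three conditions of the theorem, and condition on the survival of $e$. The third condition says that $e\cup f$ spans no edge other than possibly $e$ and $f$. By the first two conditions and a union bound, $S\cup f$ spans another edge with probability $O_k(\delta)$.

If it spans no other edge, then $\Delta_ep_f^S(x)=\Delta_ep_f^S(\emptyset)$. This quantity depends only on how many sampled nodes fall in each gap cut out by the nodes of $e\cup f$. As in Diaconis and Freedman (1980), these counts are within $O_k(1/j)$ in total variation of a multinomial vector. Hence there is a polynomial $\theta_{\tau,k}$ in the relative positions of the nodes such that
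$$\big|j^r\Delta_ep_f(x)-\theta_{\tau,k}\big|\le\varepsilon_k+O_k(\delta+1/j).$$

Taking $x=\emptyset$ and $j\to\infty$ gives $\|\theta_{\tau,k}-\theta_{\tau,k'}\|_\infty\le\varepsilon_k+\varepsilon_{k'}$. So $\theta_{\tau,k}$ converges uniformly to a continuous function $\theta_\tau$. Choosing first $k$ and then $\delta$ proves the estimate. The case $x=\emptyset$ gives uniqueness.

**Nonnegativity.** Suppose $\theta_\tau\le-2c$ near an interior point. Fix an integer $L$, and let $j$ be large. Let $x$ consist of $Lj^{r-1}$ parents of type $\tau$ with positions near that point, chosen so that all degrees are bounded independently of $j$. For $r=1$ this is a star. For $r=2$ it is a bipartite graph between two intervals of length proportional to $j$.

The estimate applies each time one of these edges is added. Therefore $p_f(x)\le(\alpha_+-cL)/j$, which is negative for large $L$. This is a contradiction.

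**Examples and the converse.** Consider (3), now also allowing statistics $s=\sum_ex_eK(e,f)$ with continuous kernels. Each $s$ and each $j^r\Delta_es$ is bounded, so uniformly as $j\to\infty$,
$$j^r\Delta_ep_f=\sum_{\ell=1}^q\partial_{s_\ell}\Phi(0,s_1,\dots,s_q)\;j^r\Delta_es_\ell+o(1).$$

Condition on the survival of $e$. As $k\to\infty$, the sampled quantities $s^S$ and $(k+2)^r\Delta_es^S$ differ from $s$ and $j^r\Delta_es$ by $o(1)$ in probability, uniformly in $e,f,x$. Indeed, relative ranks in the sample approximate relative positions uniformly, and a bounded average over fixed-size subsets of $S$ has variance $O(1/k)$. Since $\pi=(1+O(1/k))((k+2)/j)^r$, we obtain (2).

Given any continuous nonnegative kernels, the mechanism $p_f(x)=1-\exp\big(-1/j-\sum_ex_eK(e,f)\big)$ is of this form. It satisfies (1) and has those kernels. ∎

## B The Operators

### B.1 Test functions

We use the Krein–Rutman theorem in the following form: if a compact positive operator on $C[0,1]$ has positive spectral radius, then that radius is an eigenvalue with a nonnegative eigenfunction.

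**Lemma 7.**

(a) If $z>\eta$, then $V(t)=e^{Lt}$ satisfies $A_zV\le(1-c)V$ for some $L,c>0$. If $0<z<\eta$, then $W(t)=e^{-Lt}$ satisfies $A_zW\ge(1+c)W$ for some $L,c>0$.

(b) We have $\eta\le\lambda<\infty$. If $z>\lambda$, there is a continuous $H\ge1$ with $T_zH=H-1$.

(c) If $\lambda>\eta$, then $1$ is an eigenvalue of $T_\lambda$.

(d) Suppose the meta-DAG is not bottom-up, $1<z<\lambda$ and $z\ne\eta$. Then there is a nonzero continuous $F\ge0$, vanishing near $0$, with $T_zF\ge F+c$ on $\{F>0\}$.

*Proof.* (a) The ratios $A_zV/V$ and $A_zW/W$ equal
$$\int_0^1\theta_{\rm Hub}(tw;w)\,e^{\mp Lt(1-w)}\,w^{z-1}dw.$$
For $t$ below a small $t_0$, they are respectively at most $\mu(z)+\varepsilon$ and at least $\mu(z)-\varepsilon$, for every $L$. On $[t_0,1]$ they tend uniformly to $0$ and to $\infty$ as $L\to\infty$.

(b) Since $T_z^n\mathbf 1(0)\ge\mu(z)^n$, we have $\lambda\ge\eta$. The operators $T_z$ decrease in $z$. As $z\to\infty$ they converge in norm to the Old or New term, a Volterra operator of spectral radius zero. Upper semicontinuity of the spectral radius gives $\lambda<\infty$. For $z>\lambda$, take $H=\sum_{n\ge0}T_z^n\mathbf 1$.

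(c) The operator $\Lambda_z$ has an integral kernel that is continuous as a map from $t\in[0,1]$ to $L^1[0,1]$. It is therefore compact, and it maps bounded functions to continuous ones. Its kernel is bounded when $z\ge1$.

For $z>\eta$, part (a) gives $\operatorname{spr}(A_z)<1$. So $Q_z=(I-A_z)^{-1}\Lambda_z$ is compact and positive. The equations
$$H=\mathbf 1+T_zH\qquad\text{and}\qquad H=(I-A_z)^{-1}\mathbf 1+Q_zH$$
are equivalent. Each has a continuous solution $H\ge1$ exactly when its operator has spectral radius below $1$. Thus $\operatorname{spr}(Q_z)\ge1$ for $\eta<z<\lambda$, and $\operatorname{spr}(Q_z)<1$ for $z>\lambda$.

Each $Q_z^n\mathbf 1(t)$ is an integral of $w^z$ against a positive measure that does not depend on $z$. By Hölder's inequality, as in Kingman (1961), $\operatorname{spr}(Q_z)$ is log-convex, hence convex, on $(\eta,\infty)$. It follows that $\operatorname{spr}(Q_\lambda)=1$, and that $\operatorname{spr}(Q_z)>1$ for $\eta<z<\lambda$. The Krein–Rutman eigenfunction of $Q_\lambda$ is fixed by $T_\lambda$.

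(d) We use the identity $A_z(t^\nu H)=t^\nu A_{z+\nu}H$.

*Case $z<\eta$.* Take $\nu>0$ with $z+\nu<\eta$, and let $F_1=t^\nu W$, with $W$ from (a) at exponent $z+\nu$. Then $A_zF_1>F_1$ on $(0,1]$. Nondegeneracy gives $\Lambda_zF_1(0)>0=F_1(0)$. By compactness, $T_zF_1\ge F_1+2c$ on $[0,1]$. Take $F=(F_1-\varepsilon)_+$ with $\varepsilon$ small.

*Case $z>\eta$.* Let $Q_z\psi=\varrho\psi$, with $\varrho>1$ and $\psi\ge0$ nonzero. Put $\psi'=\psi\,\mathbf 1\{\psi\ge\varepsilon,\ t\ge\varepsilon^2\}$. Then
$$\|\psi-\psi'\|_1\le\varepsilon\,|\{0<\psi<\varepsilon\}|+\varepsilon^2\|\psi\|_\infty=o(\varepsilon).$$
The kernel of $\Lambda_z$ is bounded, so $F_1=Q_z\psi'\ge\varrho\psi-o(\varepsilon)$ uniformly. For small $\varepsilon$ we therefore have $\psi'\ne0$, and $F_1\ge\psi'+(\varrho-1)\varepsilon/2$ on $\{\psi'>0\}$.

Take $\nu>0$ with $z-\nu>\eta$. By (a), some $V_1=t^{-\nu}e^{Lt}\ge1$ satisfies $A_zV_1\le(1-c)V_1$ on $(0,1]$. The function $F=(F_1-\varepsilon'V_1)_+$ vanishes near $0$, and $F\ge\psi'$ for small $\varepsilon'$. On $\{F>0\}$,
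$$T_zF\ge A_z(F_1-\varepsilon'V_1)+\Lambda_z\psi'=F_1-\varepsilon'A_zV_1\ge F+c\varepsilon'.\qquad∎$$

### B.2 Proof of Theorem 5 (Exponents for constant kernels)

Here $\mu(z)=\theta_{\rm Hub}/z$, so $\eta=\theta_{\rm Hub}$. Put $\bar H(t)=\int_0^tH$. Then $T_zH=\Gamma_zH+\ell_z(H)\mathbf 1$, where
$$\Gamma_zH(t)=A_zH(t)+(\theta_{\rm New}-\theta_{\rm Old})\bar H(t)+(\theta_{\rm Near}-\theta_{\rm Mid})\int_0^1\bar H(tw)\,w^{z-1}dw,$$
$$\ell_z(H)=\Big(\theta_{\rm Old}+\frac{\theta_{\rm Far}}z\Big)\bar H(1)+\int_0^1\big[\theta_{\rm Path}H(w)+(\theta_{\rm Mid}-\theta_{\rm Far})\bar H(w)\big]w^{z-1}dw.$$

Let $z>\eta$. The operator $I-\Gamma_z$ is injective. Indeed, if $H=\Gamma_zH$, then $g(t)=\max_{[0,t]}|H|$ satisfies $g(t)\le(\eta/z)g(t)+C\int_0^tg$, and Grönwall's inequality gives $g=0$.

Comparing coefficients shows that the entire function $H_z(t)=\sum_kc_kt^k$ solves $(I-\Gamma_z)H_z=\mathbf 1$. So $1$ is an eigenvalue of $T_z$ exactly when $\ell_z(H_z)=1$. This is equation (4), because $\ell_z(t^k)$ is the bracket there. No $z>\lambda$ is a root, and if $\lambda>\eta$, then $\lambda$ is a root by Lemma 7(c). ∎

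## C Tools for the Random Network

### C.1 Light edges

Given a graph $x$, define
$$\operatorname{err}(e,f)=\max_{x'\subseteq x}|\Delta_ep_f(x')-K(e,f)|\le2Mj^{-r}.$$
Adding edges one at a time gives
$$\Big|p_f(x)-p_f(\emptyset)-\sum_ex_eK(e,f)\Big|\le\sum_ex_e\operatorname{err}(e,f). \tag{6}$$
For any set $Y$ of parent edges present in $x$, we have $p_f(x\setminus Y)\ge0$, and so
$$p_f(x)\ge\sum_{e\in Y}\big(K(e,f)-\operatorname{err}(e,f)\big). \tag{7}$$

Now let $e=(ab)$ be any edge, with row $b$. The sum of $j^{-r}$ over its children is at most $1$ in row $b$, and at most $3/j$ in each row $j>b$. Hence, for $z>0$ and $l\ge b$,
$$\sum_f j^{-r-z}\le Cb^{-z},\qquad\sum_{f:\,j>l}j^{-r-z}\le Cl^{-z}. \tag{8}$$
By (8) and convergence of Riemann sums, every continuous $H$ satisfies
$$\sum_fK(e,f)\,j^{-z}H(i/j)=b^{-z}\big(T_zH(a/b)+o(1)\big) \tag{9}$$
as $b\to\infty$, uniformly in $a$. Restricting the sum to Hub children replaces $T_z$ by $A_z$.

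**Lemma 8.** Given $z,\varepsilon>0$, there are $R,\delta>0$ with the following property. Suppose $b\ge1/\delta$. Suppose also that, among the first $Rb$ nodes, $x$ has at most $\delta b^2$ edges and $a,b$ have degree at most $\delta b$. Then $e=(ab)$ satisfies
$$\sum_f\operatorname{err}(e,f)\,j^{-z}\le\varepsilon b^{-z}.$$

*Proof.* By (8), rows beyond $Rb$ contribute at most $C(Rb)^{-z}$.

Within the first $Rb$ nodes, let $Z$ consist of the neighbors of $a$ or $b$, together with the nodes of degree above $\sqrt\delta\,b$. Then $|Z|\le4\sqrt\delta\,b$. The children in these rows for which $f\setminus e$ meets $Z$ contribute at most $CR\sqrt\delta\,b^{-z}$.

Theorem 1 applies to all remaining children, with $\sqrt\delta$ in place of $\delta$. By (8), they contribute an arbitrarily small multiple of $b^{-z}$. Choose first $R$ and then $\delta$. ∎

We call such an edge ***light***. In each use, $\varepsilon$ and $\delta$ are fixed as small as needed.

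For $z>\lambda$, take $H$ from Lemma 7(b) and put $h_z(ij)=j^{-z}H(i/j)$. By (9), there is $\kappa\in(0,1/2)$ such that every light edge satisfies
$$\sum_f\big(K(e,f)+\operatorname{err}(e,f)\big)h_z(f)\le(1-2\kappa)\,h_z(e). \tag{10}$$

### C.2 Concentration

Take adapted Bernoulli variables with deterministic weights in $[0,\bar w]$. Let $S$ be their running weighted sum, and $P$ the corresponding sum of conditional means. For $0<\kappa\le1$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|S-P|\le\kappa P+\bar wu/\kappa\qquad\text{at all times.} \tag{11}$$
This is standard. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ makes $\exp\{(\pm\kappa(S-P)-\kappa^2P)/\bar w\}$ a supermartingale, and the maximal inequality gives (11).

Most arguments below use, for each $l$, at most $O(l)$ such sums supported on the rows after $l$. Let $\Omega_m$ be the event that (11) holds, with $u=3\log l$, for all of these sums and all $l\ge m$. Then $\mathbb P(\Omega_m\mid G_m)\ge1-C/m$, and almost surely $\Omega_m$ holds for all large $m$.

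We repeatedly use the implication
$$S\le(1+\kappa)P+J\ \text{ and }\ P\le(1-2\kappa)S+J\quad\Longrightarrow\quad S\le3J/\kappa. \tag{12}$$

### C.3 Degrees

Put $q_j=\log j+E_{j-1}/j$.

**Lemma 9.** On $\Omega_m$, we have $d_j^{\rm out}\le Cq_j$ for all $j>m$.

*Proof.* Suppose $Z$ edges have already been made in row $j$. By (5),
$$p_{ij}(X)\le\frac{\alpha_++M\,(d_i(j-1)+Z)}j+\frac{ME_{j-1}}{j^2}.$$
Give the $k$th dyad evaluated in this row the weight $w_k=e^{-4Mk/j}$. Since $(M/j)\sum_{k'>k}w_{k'}\le w_k/4$, we get $P\le Cq_j+S/4$. Now (11) with $\kappa=1$ gives $S\le Cq_j$, and $d_j^{\rm out}\le e^{4M}S$. ∎

**Lemma 10.** Let $\zeta>\eta$. There are $C,\delta>0$ such that the following holds on $\Omega_m$, for large $m$. For $n\ge l\ge\max(i,m)$,
$$d_i(n)\le\Psi(n):=Cn^\zeta\Big[(d_i(l)+\log l)\,l^{-\zeta}+\sum_{l<j\le n}q_j\,j^{-1-\zeta}\Big],$$
provided that either $\zeta\ge1$, or $\Psi(j)\le\delta j$ for all $l\le j<n$.

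*Proof.* It suffices to bound $g(n)=d_i(n)-d_i(l)$. First suppose that $g(j)\le\delta j$ for $l\le j<n$. Apply Theorem 1 to the star of edges $(ik)$ with $k>l$. Then add all other parents, using (5) and Lemma 9. For $l<j\le n$ this gives
$$p_{ij}(X)\le\frac{C(d_i(l)+q_j)}j+\sum_{l<k<j}X_{ik}\,\frac{\theta_{\rm Hub}(i/j;k/j)+\varepsilon}j.$$

Let $S=\sum_{l<j\le n}X_{ij}\,j^{-\zeta}V(i/j)$, with $V$ from Lemma 7(a). For small $\varepsilon$ and $\kappa$, (9) shows that $P$ is at most $(1-2\kappa)S$ plus a constant times the bracket in $\Psi$. By (12), $g(n)\le n^\zeta S\le\Psi(n)$. The case $\Psi(j)\le\delta j$ follows by induction on $n$.

Now let $\zeta\ge1$. The bound holds up to and including the first time $n_1$ with $g(n_1)>\delta n_1$. So $\Psi(n_1)>\delta n_1$. Since $\Psi(n)/n$ is nondecreasing, $g(n)\le n\le\Psi(n)/\delta$ for all $n\ge n_1$. Enlarge $C$. ∎

On the sparse event, $q_j=o(j)$. Applying Lemmas 9 and 10 with $l=i$ and $\zeta>\max(\eta,1)$ gives, for each fixed $c>0$,
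$$\max_{cn\le i\le n}d_i(n)=o(n). \tag{13}$$
So in a sparse network, all but finitely many edges of shape at least $c$ are light.

## D Proof of Theorem 2 (Phase diagram)

### D.1 A network of low density stays sparse

**Proposition 11.** Let $\max(1,\lambda)<z<2$. For every sufficiently small $\delta_1>0$, there is $\delta_0>0$ such that, for large $m$, on $\Omega_m\cap\{E_m\le\delta_0m^2\}$,
$$E_n\le Bn^z\quad\text{for all }n\ge m,\qquad\text{where }B=\delta_1m^{2-z}.$$

*Proof.* Fix $\zeta$ with $\max(1,\lambda)<\zeta<z$. Let $\omega$ be small, and put $\omega_0=\omega^{z/(z-\zeta)}\le\omega$. We choose $\omega,\delta_1,\delta_0,m$ in that order. The constants $C$ depend on none of them.

*Starting the induction.* Lemma 9 gives $E_j\le(1+C/j)E_{j-1}+C\log j$. For $m\le n\le m/\omega_0$, it follows that $E_n\le C_{\omega}(E_m+m\log m)\le\delta_1m^2\le Bn^z$.

Now let $n>m/\omega_0$, and assume the claim at all earlier times. Then $q_j\le2Bj^{z-1}$ for $m<j\le n$, and $E_n\le2Bn^z\le2\delta_1n^2$.

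*Old nodes carry few edges.* Lemmas 9 and 10 give
$$d_i(n)\le\begin{cases}CB\,i^{z-1}(n/i)^\zeta,& m<i\le n,\\ C\,(d_i(m)+Bm^{z-1})(n/m)^\zeta,& i\le m.\end{cases}$$
Summing over $i\le\omega_0n$, these nodes meet at most $CB\omega_0^{z-\zeta}n^z=CB(\omega n)^z$ edges.

Every other node has degree at most $C\delta_1\omega_0^{z-1-\zeta}n$. Put $l=\lfloor\omega n\rfloor\ge m$. For small $\delta_1$, every edge $(ab)$ with $a>\omega_0n$ and $l<b\le n$ is therefore light in $G_n$.

*Contraction.* Let $S=\sum_{l<j\le n}X_fh_\zeta(f)$. We bound $P$ using (6):

- Spontaneous links contribute at most $Cl^{1-\zeta}$.
- The light edges just identified contribute at most $(1-2\kappa)S$, by (10).
- The remaining edges number at most $CBl^z$. By (8), each contributes at most $Cl^{-\zeta}$.

Since $l\le Bl^z$, (12) gives $S\le CBl^{z-\zeta}$. Therefore
$$E_n\le E_l+n^\zeta S\le Bn^z\big(\omega^z+C\omega^{z-\zeta}\big)\le Bn^z$$
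for small $\omega$. ∎

Suppose $\lambda<2$. By (1), $G_m$ is empty with positive probability, and given this, $\Omega_m$ has positive probability. So the network is sparse with positive probability.

Almost surely, if $E_m\le\delta_0m^2$ infinitely often, the proposition applies for some $m$, and the network is sparse. This proves part 3.

On the sparse event the proposition applies for every admissible $z$. Hence
$$E_n\le n^{\max(1,\lambda)+o(1)}. \tag{14}$$
For $\lambda\ge2$, this bound is trivial.

### D.2 The lower bound

By (1), the network contains the independent edges $\{U_{ij}\le\alpha_-/j\}$. So $\liminf E_n/n>0$ almost surely.

**Proposition 12.** Under the hypotheses of Lemma 7(d), there are constants $R\ge2$ and $t_0>0$ with the following property. Almost surely on the sparse event, for some $c>0$ and all large $n$, at least $cn^z$ edges have their row in $(n,Rn]$ and shape at least $t_0$.

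*Proof.* Take $F$ from Lemma 7(d), vanishing on $[0,t_0]$, and put $g(ij)=j^{-z}F(i/j)$. By (8), (9) and Lemma 8, there are an integer $R\ge2$ and $\kappa\in(0,1/3]$ such that each light edge $e=(ab)$ with $g(e)>0$ satisfies
$$\sum_{f:\,j\le Rb}\big(K(e,f)-\operatorname{err}(e,f)\big)g(f)\ge(1+3\kappa)\,g(e).$$
By (13), this covers every edge with $g(e)>0$ beyond some row $l$.

Let $S(n)=\sum_{l<j\le n}X_fg(f)$, and let $P(n)$ be the corresponding sum of conditional means. By (7),
$$P(Rn)\ge(1+3\kappa)S(n).$$
By (1), $P(n)\ge cl^{1-z}$ for $n\ge2l$. For large $l$, this dominates the additive error $Cl^{-z}\log l$ in (11). Applying (11) with $\kappa/2$ gives $S(n)\ge(1-\kappa)P(n)>0$ for all $n\ge2l$.

Fix such an $l$. Since $(1-\kappa)(1+3\kappa)\ge1+\kappa$, for all $n\ge2l$ we get
$$S(Rn)-S(n)\ge\kappa S(n)\ge\kappa S(2l)>0.$$
Each edge counted on the left has weight at most $Cn^{-z}$. ∎

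If $\lambda>2$, taking $z>2$ shows that the sparse event is null, which proves part 2. Otherwise, letting $z\uparrow\lambda$ when $\lambda>1$, and using (14), proves part 4 for meta-DAGs that are not bottom-up.

### D.3 Bottom-up mechanisms

Here all parents of $(ij)$ lie within the nodes $i,\dots,j$. So the proofs of Lemmas 9 and 10 can be run on the nodes from $i$ onward, counting only edges among them. This still uses $O(l)$ sums for each $l$. For $\zeta>\max(\eta,1)$ and $m\le i\le n$, we obtain on $\Omega_m$
$$d_i^{\rm in}(n)\le C(n/i)^\zeta\log n+Cn^\zeta\sum_{j=i+1}^nj^{-2-\zeta}\sum_{v=i}^{j-1}d_v^{\rm in}(j-1).$$

We claim that, for suitable constants $B,L$ and for $m\ge L$,
$$d_i^{\rm in}(n)\le B\,(n/i)^\zeta e^{-Li/n}\log n. \tag{15}$$
Use induction on $n$. Since $\zeta>1$, the inner sum is at most $CB\,i\,(j/i)^\zeta e^{-Li/j}\log n$. Also,
$$\sum_{j=i+1}^n\frac i{j^2}\,e^{-Li/j}\le e^{L/m}\int_i^n\frac i{y^2}\,e^{-Li/y}\,dy\le\frac3L\,e^{-Li/n}.$$
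Thus $d_i^{\rm in}(n)\le C(n/i)^\zeta\big[1+(B/L)e^{-Li/n}\big]\log n$. Taking $L=2C$ and $B=2Ce^L$ closes the induction.

Consequently,
$$E_n\le mn+\sum_{i\le n}\min\{n,\;B(n/i)^\zeta\log n\}=O(n^{2-1/\zeta}\log n).$$
This proves part 1 and the upper bound in part 4.

For $\eta\le1$, the lower bound is $\liminf E_n/n>0$. For $\eta>1$, Theorem 3 gives $E_n\ge n^{s+1-s/\eta-o(1)}$, and we let $s\uparrow1$. There is no circularity, since for bottom-up mechanisms Appendix E uses only the upper bounds just proved. ∎

## E Proof of Theorem 3 (Degree distributions)

We work on the sparse event. By monotonicity, it suffices to treat one $s$ at a time.

### E.1 The upper bound

We claim that for each $\varepsilon>0$ there is a random $N$ such that, for $N\le i\le n$,
$$d_i^{\rm out}\le i^{\rho+\varepsilon},\qquad d_i^{\rm in}(n)\le n^\varepsilon\,i^\sigma\,(n/i)^{\max(\eta,\sigma)}. \tag{16}$$
The upper bounds in Appendix D give $q_j\le j^{\rho+o(1)}$. So the first inequality follows from Lemma 9. For a bottom-up mechanism with $\eta\ge1$, the second follows from (15).

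In all other cases $\sigma=\rho$. Apply Lemma 10 with $l=i$ and $\zeta=\max(\eta,\rho)+2\varepsilon'$, for small $\varepsilon'$. Then
$$\Psi(n)\le C\,i^{\rho+\varepsilon'}(n/i)^\zeta.$$
If $\zeta<1$, then $\Psi(n)/n\le Ci^{\rho+\varepsilon'-1}\le\delta$ for large $i$. The lemma therefore applies in either case, which proves (16).

If $s>\max(\rho,\eta)$, then (16) shows that eventually only nodes $i<N$ can have degree at least $n^s$. If $\rho<s<\eta$, then for large $n$ any node $i\ge N$ with $d_i(n)\ge n^s$ satisfies $i^{\eta-\sigma}\le2n^{\eta-s+\varepsilon}$. This is the required upper bound.

### E.2 The lower bound

Let $\rho<s<\min(\eta,1)$. In particular, $\theta_{\rm Hub}>0$. Take $\xi$ slightly below $(\eta-s)/(\eta-\sigma)$, so that $0<\xi<1$ and
$$s':=\eta-\xi(\eta-\sigma)\in(s,1).$$
Let $m$ be the power of $2$ in $(n^\xi/2,\,n^\xi]$, and let $\varepsilon>0$ be small.

**Seeds.** Call $i\in[t_0m,Rm]$ a *seed* if it receives at least $D$ edges from the rows in $(m,Rm]$. We choose the parameters so that there are at least $m^{1-3\varepsilon}$ seeds for all large $m$.

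- If $\sigma>0$, take $D=m^{\sigma-2\varepsilon}$. Take $R,t_0$ from Proposition 12, with $z>1+\sigma-\varepsilon$. Of the $cm^z$ edges it provides, at most $RmD=o(m^z)$ go to non-seeds. By (16), each seed receives at most $Cm^{\sigma+\varepsilon}$ of them. The count follows.
- If $\sigma=0$, take $D=\lceil(\log m)^{2/3}\rceil$, $R=2$ and $t_0=1/2$. A node $i\in[m/2,m]$ is a seed if $U_{ij}\le\alpha_-/(2m)$ for at least $D$ values of $j\in(m,2m]$. These events are independent, and each has probability at least $e^{-O(D\log D)}=m^{-o(1)}$. The Chernoff bound and Borel–Cantelli give the count.

**Most seeds are typical.** Take $\zeta\in(0,\eta)$, and $W$ from Lemma 7(a). For each seed $i$, let
$$S_i(k)=\sum_{Rm<j\le k}X_{ij}\,j^{-\zeta}W(i/j),$$
and let $P_i(k)$ be the corresponding sum of conditional means.

The set of seeds is determined by $G_{Rm}$. Conditionally on $G_{Rm}$, apply (11) with a small $\kappa$ and $u=\sqrt{\log m}=o(D)$. By Markov's inequality, it fails for more than half of the seeds with probability at most $4e^{-u}$. This is summable over powers of $2$. So eventually at least half of the seeds satisfy
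$$S_i(k)\ge(1-\kappa)P_i(k)-o(Dm^{-\zeta})\qquad\text{for all }k. \tag{17}$$

**Their edges are light.** By (16), a seed has
$$d_i^{\rm in}(k)/k\le Ck^{\varepsilon-1}m^\sigma(k/m)^\eta.$$
The right side is monotone in $k$. It is $O(m^{\sigma+\varepsilon-1})$ at $k=m$, and $O(n^{s'+\varepsilon-1})$ at $k=n$. Both tend to zero, and $d_i^{\rm out}=o(m)$. Together with (13), this shows that all edges $(ik)$ with $m<k\le n$ are light in $G_n$.

**Growth.** Take $R'$ large and put $n'=\lfloor n/R'\rfloor$. Apply (7), with $Y$ the Hub parents whose rows lie in $(m,n']$.

Since $\theta_{\rm Hub}>0$, each edge from a row in $(m,Rm]$ contributes at least $cm^{-\zeta}$ to $P_i(n)$, through the rows in $(Rm,2Rm]$. By Lemma 7(a), (8) and (9), each edge from a row in $(Rm,n']$ contributes at least $1+3\kappa$ times its own weight. Hence
$$P_i(n)\ge cDm^{-\zeta}+(1+3\kappa)S_i(n').$$

With (17), this gives $S_i(n)-S_i(n')\ge cDm^{-\zeta}$. The weights in this range are at most $(n')^{-\zeta}$, so
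$$d_i(n)\ge cD\,(n/m)^\zeta\ge c\,n^{\xi(\sigma-2\varepsilon)+\zeta(1-\xi)}.$$
The exponent tends to $s'>s$ as $\varepsilon\downarrow0$ and $\zeta\uparrow\eta$. So at least $m^{1-3\varepsilon}/2$ nodes have degree at least $n^s$. Finally, let $\varepsilon\downarrow0$ and $\xi\uparrow(\eta-s)/(\eta-\sigma)$. ∎

## F Proofs of Theorem 4 (Universality) and Corollary 6

Fix $z\in(\lambda,1)$, and put $S_n=\sum_{j\le n}X_fh_z(f)$. For a single sum, (11) implies that almost surely $S_n\le(1+\kappa)P_n+O(1)$.

**Part 1.** Here $\eta<1$ and $\rho=0$. By (16), all but finitely many edges $(ab)$ with $a\ge N$ are light. The remaining edges of $G_n$ have total weight $O(n^{1-z})$. By (6), (8) and (10),
$$P_n\le(1-2\kappa)S_n+O(n^{1-z}).$$
So $S_n=O(n^{1-z})$, and $E_n\le n^zS_n=O(n)$. The lower bound was noted in Appendix D.2.

**Part 2.** Choose $\zeta\in(\eta,1)$, and apply Proposition 11 with an exponent $z_1\in(1,1+\zeta)$. Consider the event, of positive probability, that $G_m$ is empty and $\Omega_m$ holds. On it, $q_j\le2\delta_1m(j/m)^{z_1-1}$ for all $j>m$.

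In Lemma 10, with $l=\max(i,m)$, we then have $\Psi(n)\le C\delta_1m(n/m)^\zeta$ for every node $i$. This is at most $\delta n$ for small $\delta_1$. So the maximum degree is $O(n^\zeta)$.

**Part 3.** On $\mathcal D$, Lemma 8 applies to all but finitely many edges, for every $\varepsilon$. Since $S_n=O(n^{1-z})$,
$$\sum_{e\in G_n}\sum_f\operatorname{err}(e,f)\,j^{-z}=o(n^{1-z}). \tag{18}$$

Let $Y_f=\mathbf 1\{X_f\ne X_f^*\}$. By (6), its conditional mean is
$$|p_f(X)-p_f^*(X^*)|\le\sum_eY_eK(e,f)+\sum_eX_e\operatorname{err}(e,f).$$
For the sum $S=\sum_{j\le n}Y_fh_z(f)$, (9) and (18) give $P\le(1-2\kappa)S+o(n^{1-z})$. By (12), $S=o(n^{1-z})$. Hence $\sum_{j\le n}Y_f\le n^zS=o(n)$.

**Part 4.** Consider continuous functions $\chi(t,v)$ of a shape $t\in[0,1]$ and a relative time $v\in(0,1]$. Define $\mathcal T\chi(t,v)$ by the formula for $T_zH(t)$ with $z=0$, replacing each $H(\cdot)$ by $\chi(\cdot,v/w)\mathbf 1\{w\ge v\}$. In the Old and New terms, take $w=1$.

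Then $\mathcal T(v^{-z}H)\le v^{-z}T_zH$ for $H\ge0$. So $\chi=\sum_{k\ge0}\mathcal T^k\mathbf 1$ is continuous, is $O(v^{-z})$, and satisfies $\mathcal T\chi=\chi-1$.

Give the dyad $(ij)$ the weight $\chi(i/j,j/n)$ for $j\le n$. Then $S\le Cn^zS_n=O(n)$. By (11), with $u=2\log n$ and $\kappa$ arbitrarily small, $S=P+o(n)$.

We compute $P$ from (6). As in (9), an edge $(ab)$ with $b\ge\varepsilon n$ contributes $\mathcal T\chi(a/b,b/n)+o(1)$ through $K$. Earlier edges contribute $O(n^zS_{\lfloor\varepsilon n\rfloor})=O(\varepsilon^{1-z}n)$ in total, both to $P$ and to $S$. The error terms total $o(n)$, by (18). Letting $\varepsilon\downarrow0$,
$$P=\alpha n\iint\chi+(S-E_n)+o(n).$$
Hence $E_n/n\to\alpha\iint\chi$. Finally, integrating $\chi=1+\mathcal T\chi$ over $v$ shows that $\bar\chi(t)=\int_0^1\chi(t,v)\,dv$ solves $\bar\chi=\mathbf 1+T_1\bar\chi$. ∎

**Corollary 6.** Take any $z>\lambda$, and define $\operatorname{err}$ relative to the graph $X\cup X'$. On the given event, all but finitely many edges of this graph are light.

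Let $Y_f=\mathbf 1\{X_f\ne X'_f\}$. Away from the intervened dyads, its conditional mean is at most $\sum_eY_e\big(K(e,f)+\operatorname{err}(e,f)\big)$. For $S=\sum_{j\le n}Y_fh_z(f)$, (10) gives $P\le(1-2\kappa)S+O(1)$. By (12), $S$ is bounded, so $\sum_{j\le n}Y_f=O(n^z)$. ∎
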